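# Nonholonomic Robot Parking with a Quadratic Cost: When Is the Optimal Feedback Continuous?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the unicycle in polar coordinates $(\rho,\delta,\gamma)$, we study the direct infinite-horizon parking problem with running cost $\rho^2+A\delta^2+2B\delta\gamma+C\gamma^2+(v/\rho)^2+r\omega^2$, where the angular form is positive definite and $r>0$. We prove that a continuous optimal feedback exists near the target if and only if $B>0$. Weighted sums of squares of the polar, line-of-sight, and heading angles fail this test: there are states arbitrarily near the target with two different optimal maneuvers. Penalizing the polar angle and a backstepping error passes it. For no choice of weights is there a continuous optimal feedback on the whole state space. We also determine how optimal trajectories end. Each reverses finitely many times and, outside a null set of initial states, approaches the target along $|y|=|x|^{1+\lambda+o(1)}$, with $\lambda$ explicit. For $A=C$ and $B=0$, the exponent $\lambda$ is the golden ratio and $\rho\sim1/t$.

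## I. Introduction

Brockett's condition [1] rules out asymptotic stabilization of the unicycle by continuous static feedback in Cartesian coordinates. In polar coordinates such feedback exists [2], and strict control Lyapunov functions (CLFs) are available [3]. Kim, Todorovski, and Krstić [4] turn these CLFs into inverse optimal parking laws by penalizing $v/\rho$, the velocity divided by the distance to the target. The state cost is then an outcome of the design. With a quadratic input penalty, its quadratic part at the target has rank one.

We keep the input penalty of [4] and prescribe a positive definite quadratic state cost, as in the linear-quadratic regulator. Polar coordinates restore continuity to stabilizing feedback, and we ask whether they also restore it to optimal feedback. Near the target, the answer depends only on the sign of one weight.

### A. Related works

*a) Inverse optimality:* The designs of [4] are extended to spatial vehicles in [5], including one whose state cost approaches a prescribed quadratic form. The half-direct designs of [6] prescribe one penalty and derive a state-dependent input weight. All of these start from a CLF. Here both penalties are fixed and the value function is unknown.

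*b) Direct quadratic problems:* A stabilizable linearization yields a smooth local optimal feedback [7]. The polar unicycle has two uncontrollable modes at zero, so that theory does not apply. In Cartesian coordinates, quadratic costs can prevent model predictive control from parking [8], [9]. Regulation with nonsmooth value functions is studied in [10].

*c) Optimal paths:* Ties between shortest unicycle paths are located by symmetry in [11]. The singularities of nonholonomic value functions are used for stabilization in [12], and optimal paths to distant targets are analyzed by invariant manifolds in [13]. We know of no earlier continuity criterion or terminal asymptotics for the polar quadratic problem.

### B. Contributions and Organization

*a) A sharp criterion:* In Section IV we prove that a continuous optimal feedback exists near the target exactly when the cross weight $B$ is positive. It never exists on the whole state space.

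The sign has a simple interpretation. For very small $\rho$, reducing $|\delta|$ is cheapest at $\gamma=-A\delta/B$. If $B>0$, this requires forward motion, which also reduces $\rho$. If $B<0$, it requires reversing, and if $B=0$, the two directions compete. The proofs do not rely on this picture.

*b) The terminal approach:* In Section V we show that reversals are finite in number for all weights, and we compute the exponent of the parking curve for almost every initial state.

Section II states the problem. Section III proves existence and the costate estimates used in both results.

## II. Unicycle in Polar Coordinates

Consider $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=\omega$. With $x=-\rho\cos\delta$, $y=-\rho\sin\delta$, $\gamma=\delta-\theta$, and $u=v/\rho$, the model becomes

$$\dot\rho=-u\rho\cos\gamma,\qquad \dot\delta=u\sin\gamma,\qquad \dot\gamma=u\sin\gamma-\omega. \tag{1}$$

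The state $\Xi=(\rho,\delta,\gamma)$ lies in $\mathcal S_0=\{\rho>0\}\times\mathbb R^2$, and the target is $\Xi=0$. In the coordinates $X=(\ln\rho,\delta,\gamma)$, the input fields are $g_1=(-\cos\gamma,\sin\gamma,\sin\gamma)$ and $g_2=(0,0,-1)$. They are bounded and, together with $[g_1,g_2]$, span $\mathbb R^3$.

*a) Cost:* We minimize, over square integrable inputs,

$$J=\frac12\int_0^\infty\big(l+u^2+r\omega^2\big)\,dt,\qquad l=\rho^2+Q(\delta,\gamma), \tag{2}$$

where

$$Q=A\delta^2+2B\delta\gamma+C\gamma^2,\qquad A>0,\quad D:=AC-B^2>0,\quad r>0 .$$

The unit weights on $\rho^2$ and $u^2$ are normalizations of length and cost. Thus $l$ covers every positive definite quadratic form invariant under the mirror symmetry $(\delta,\gamma)\mapsto(-\delta,-\gamma)$. With $\mu=\sqrt{D/A}\le\sqrt C$, we have

$$Q=A(\delta+B\gamma/A)^2+\mu^2\gamma^2 . \tag{3}$$

Let $V(\Xi)$ be the infimum of $J$, and let $\mathcal N_\epsilon=\{\Xi\in\mathcal S_0:V<\epsilon\}$. By Theorem 1 below, these sets shrink to the target.

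**Definition 1.** A map $F$ on an open set $\mathcal N\subset\mathcal S_0$ is an *optimal feedback* if, for each $\Xi\in\mathcal N$, the value $F(\Xi)$ is the initial value $(u(0),\omega(0))$ of an optimal input from $\Xi$.

Optimal inputs turn out to be analytic, so initial values are well defined.

*b) Roadmap:* Table I lists the results. The letters $c,K$ denote positive constants that may change from line to line.

| Result | Weights | Domain | Property |
|---|---|---|---|
| Theorem 1 | all | $\mathcal S_0$ | existence, convergence |
| Theorem 2 | $B>0$ | small $\mathcal N_\epsilon$ | continuous optimal feedback |
| Theorem 3 | $B\le0$ | every $\mathcal N_\epsilon$ | no continuous optimal feedback |
| Theorem 4 | all | $\mathcal S_0$ | no continuous optimal feedback |
| Theorem 5 | all | $\mathcal S_0$ | terminal approach |

Table I: The results and their domains.

## III. Optimal Inputs and Their Costates

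### A. Existence and extremals

**Theorem 1 (Optimal parking).** *An optimal input exists from every state of $\mathcal S_0$. Along every optimal trajectory,*

$$u^2+r\omega^2=l,\qquad \dot V=-l. \tag{4}$$

*The function $V$ is continuous, has bounded sublevel sets, and satisfies $V\ge\max\{\rho,\mu|\delta|\}$. On each sublevel set,*

$$c(\rho+|\delta|+\gamma^2)\le V\le K(\rho+|\delta|+\gamma^2), \tag{5}$$

*and $V(t)\le V(0)/(1+cV(0)t)$ along optimal trajectories.*

*Proof.* We have

$$J\ge\mathcal L:=\int\sqrt l\,\sqrt{u^2+r\omega^2}\,dt,$$

with equality exactly when $u^2+r\omega^2=l$ almost everywhere. The integrand of $\mathcal L$ dominates $|\dot\rho|$, $\mu|\dot\delta|$, and $c|\frac{d}{dt}\gamma^2|$. Hence every trajectory of finite cost converges to the target, and the lower bounds on $V$ hold globally.

The length $\mathcal L$ does not depend on the parametrization. Any path to the target can be traversed with $u^2+r\omega^2=l$, which takes infinite time because $\ln\rho\to-\infty$. Thus $V$ is the infimum of $\mathcal L$ over paths to the target, and (4) follows.

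For the upper bound, turn on the spot to $\gamma=-\arctan\delta$, and then drive forward while keeping $\tan\gamma=-\delta$, so that $\delta/\rho$ is constant. On bounded sets, the two stages cost at most $K|\Xi|^2$ and $K(\rho+|\delta|)$.

By the Chow–Rashevskii theorem, nearby states are joined by short paths, so $V$ is continuous. A minimizing sequence of inputs has a weakly convergent subsequence in $L^2$, whose trajectories converge locally uniformly. Lower semicontinuity gives an optimal input. Finally, (5) gives

$$l\le KV,\qquad V\le K\sqrt l, \tag{6}$$

and hence $\dot V\le-cV^2$. ∎

Finite cost requires $\int u^2<\infty$ and $\int u\cos\gamma=\infty$. The first condition excludes exponential decay of $\rho$. The second excludes any law with $u=O(|\Xi|^2)$. Hence both the exponentially stabilizing laws of [4] and its $L_gV$ laws with quadratic input penalty have infinite cost (2).

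We use the standard first- and second-order optimality conditions [14]. On any time interval, the endpoint map is a submersion at every nonzero input. Indeed, a costate that annihilates $g_1$ and $g_2$ along the trajectory also annihilates their bracket, and so vanishes.

An optimal trajectory therefore has a unique costate $p=(P,q,w)$, dual to $X$, for the Hamiltonian

$$\mathcal H=\tfrac12(l+u^2+r\omega^2)-u\varphi(\gamma)-w\omega,\qquad \varphi(\gamma)=P\cos\gamma-(q+w)\sin\gamma .$$

With $n=P\sin\gamma+(q+w)\cos\gamma$, it satisfies

$$u=\varphi(\gamma),\quad \omega=\frac wr,\quad \dot P=-\rho^2,\quad \dot q=-A\delta-B\gamma,\quad \dot w=-B\delta-C\gamma-un. \tag{7}$$

We call solutions of (1), (7) *extremals*. They are analytic in time. The mirror symmetry changes the signs of $\delta,\gamma,q,w,n$.

The initial costate of an optimal extremal is a supergradient of $V$:

$$V(X')\le V(X)+p\cdot(X'-X)+o(|X'-X|). \tag{8}$$

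To see this, use the implicit function theorem to steer $X'$ to $X(1)$ in unit time by an input depending smoothly on $X'$. The cost of this arc has gradient $p$ at $X$.

**Lemma 1.** *Suppose a continuous optimal feedback exists on an open set $\mathcal N$. Then the optimal input from each state of $\mathcal N$ is unique. Its extremal, continued backward in time, remains optimal while it stays in $\mathcal N$.*

*Proof.* By Peano's theorem, the closed loop has a maximal backward solution through the given state. By (4), (7), and (8), the upper right Dini derivative of $V$ along it is at most $-l$, while the running cost equals $l$. Hence this arc, followed by any optimal trajectory from its endpoint, is optimal and therefore analytic. The continuation is thus unique, and the arc is its backward extension. If the maximal solution ends at a finite time, it leaves every compact subset of $\mathcal N$. ∎

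### B. Costate estimates near the target

**Lemma 2.** *For each $\eta>0$ there is $\epsilon>0$ such that $|n|\le\sqrt C+\eta$ on all optimal extremals in $\mathcal N_\epsilon$.*

*Proof.* By symmetry, suppose $n(0)>\sqrt C+\eta$. Fix $T$ with $9r\pi^2/T^2<\sqrt C\eta/2$. We have $|\dot n|\le K\sqrt l\,(1+|n|)$ and $l\le K\epsilon$. For small $\epsilon$, therefore, $n\ge\sqrt C+\eta/2$ on $[0,T]$.

The second variation

$$\int_0^T\big[2\rho^2\sigma_1^2+Q(\delta_1,\gamma_1)+u_1^2+r\omega_1^2+2nu_1\gamma_1+u^2\gamma_1^2\big]dt$$

is nonnegative on the solutions of

$$\dot\sigma_1=-u_1\cos\gamma+u\gamma_1\sin\gamma,\qquad \dot\delta_1=u_1\sin\gamma+u\gamma_1\cos\gamma,\qquad \omega_1=\dot\delta_1-\dot\gamma_1$$

for which $(\sigma_1,\delta_1,\gamma_1)$ vanishes at both ends.

Take $u_1=-\sqrt C\gamma_1$. Choose $\gamma_1$ of unit $L^2$ norm in the span of $\sin(j\pi t/T)$, $j=1,2,3$, so that $\sigma_1(T)=\delta_1(T)=0$. Then $\sigma_1=O(1)$ and $\delta_1,\dot\delta_1=O(\sqrt\epsilon)$. The second variation equals

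$$\int_0^T\big[r\dot\gamma_1^2-2\sqrt C(n-\sqrt C)\gamma_1^2\big]dt+O(\sqrt\epsilon),$$

which is negative for small $\epsilon$. ∎

For the rest of this section, extremals are optimal and lie in a small $\mathcal N_\epsilon$. The constants in $O(\cdot)$ are uniform over these extremals. Since $P=u\cos\gamma+n\sin\gamma$, Lemma 2 gives

$$P,\,u,\,w=O(\sqrt l),\qquad q=n+O(\sqrt l),\qquad P=\int_t^\infty\rho^2\in(0,V]. \tag{9}$$

Also $\rho\le\int_t^\infty\rho|u|\le\sqrt{PV}$, so

$$P\ge\rho^2/V. \tag{10}$$

**Lemma 3.** *Let $\epsilon$ be small. Suppose that, at each state of $\mathcal N_\epsilon$, all optimal inputs have the same initial value. Then this value is continuous in the state, $V\in C^1(\mathcal N_\epsilon)$, and $\nabla_XV=p$.*

*Proof.* The costates are bounded. By Fatou's lemma and the continuity of $V$, a limit of optimal extremals with initial states converging in $\mathcal N_\epsilon$ is optimal. Hence the initial input is continuous. By Lemma 1 the optimal extremal is unique, so $p$ is continuous as well. Integrating (8) along a segment in both directions gives $V(X')-V(X)=\int p\cdot dX$. ∎

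Define

$$k=C-q^2,\qquad f=B\delta+qP,\qquad a=|\delta|+|\gamma|+|w|+|q|P=O(\sqrt l).$$

Expanding (7) gives

$$u=P-q\gamma+O(a\sqrt l),\qquad \dot w=-k\gamma-f+O(a\sqrt l). \tag{11}$$

Two auxiliary functions will be useful. The first is $E=q\delta+w\gamma$, which satisfies

$$\dot E=-Q-r\omega^2+u\big[n(\sin\gamma\cos\gamma-\gamma)-u\sin^2\gamma\big].$$

The last term is $O(l\gamma^2)$, and $E\to0$. Thus $E$ is nonincreasing, and

$$E\ge\frac12\int_t^\infty Q,\qquad P+E=V+\int_t^\infty r\omega^2+O(V^2). \tag{12}$$

The second is $G=G_0(q)-Bw$, where $G_0(q)=Cq-q^3/3$. By (11),

$$\dot G=A(q^2-\mu^2)\delta+BqP+O(l). \tag{13}$$

Finally, since $\rho\le V\le K/t$,

$$\ln\rho(2t)-\ln\rho(t)\ \text{ does not tend to }0. \tag{14}$$

This difference is at most $\sqrt{tV(t)}$ in magnitude, and $V$ is monotone. Hence $\int_0^\infty V\,dt=\infty$.

**Lemma 4.** *(i) If $B>0$, then $|q|\le\mu+O(\sqrt l)$ in $\mathcal N_\epsilon$. (ii) If $B\le0$, then along each optimal trajectory $|q|\le\mu/2$ for all large $t$.*

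*Proof.* Wherever $q\ge\mu/4$, we have $\delta=E/q+O(l)$, with $E\ge0$.

(i) Here $\mu<\sqrt C$. On the range allowed by Lemma 2, the quotient $(G_0(q)-G_0(\mu))/(q-\mu)$ lies between two positive constants. Where $G>G_0(\mu)$, we therefore have $q\ge\mu-K|w|$, and (13) gives $\dot G\ge-K_1l$ for some constant $K_1$.

Suppose $G-K_1V>G_0(\mu)$ at some time. Then $G-K_1V$ is nondecreasing afterward, so $\liminf q>\mu$. By (12) and (13), $\dot G\ge cV-Kl$ for large $t$. This is impossible, because $G$ is bounded and $\int V=\infty$. Hence $G\le G_0(\mu)+K_1V$. The claim follows from (6) and symmetry.

(ii) In the band $\mu/4\le q\le\mu/2$, (13) gives $\dot G\le Kl$. Since $l$ is integrable and $w\to0$, $q$ cannot cross this band upward at late times. By symmetry, it remains to exclude that $q\ge\mu/4$ for all large $t$. In that case, (7) and (9) give

$$\frac d{dt}\Big(C\ln q+B\ln\rho-\frac{Bw}q\Big)=-\frac{D\delta}q+O(l)\le-cE+Kl .$$

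If $B<0$, this contradicts $B\ln\rho\to+\infty$.

If $B=0$, it gives $\int E<\infty$, and hence $tE\to0$. By (12), $\int_t^{2t}|\gamma|\le K\sqrt{tE}\to0$. But

$$\frac d{dt}\Big(\frac wq-\ln\rho\Big)=-\frac{C\gamma}q+O(l),$$

which contradicts (14). ∎

### C. Fast steering and slow driving

Where $k\ge\eta>0$, set

$$\hat\gamma=-f/k,\qquad z=\gamma-\hat\gamma,\qquad Z_\pm=\sqrt{rk}\,z\mp w,\qquad \hat a=|\delta|+|\hat\gamma| .$$

Constants may now depend on $\eta$. The quantity $a$ is comparable to $\hat a+|Z_+|+|Z_-|$. By (4), $|q|\rho\le K|q|(|u|+|w|)\le Ka$, so $\dot f=O(a\sqrt l)$. Together with (11), this gives

$$\dot Z_\pm=\pm\sqrt{k/r}\,Z_\pm+O(a\sqrt l),\qquad \dot\delta,\ \dot{\hat\gamma}=O(a\sqrt l). \tag{15}$$

The slow motion is described by the polynomials

$$N(\beta)=Q(1,-\beta),\qquad \phi_0(\beta)=C\beta^2-C\beta+B-A,\qquad \phi_1(\beta)=(B\beta-A)N(\beta).$$

**Lemma 5.** *Let $\chi>0$ be small. Consider a time at which $k\ge\eta$, $l\le\chi^2$, $\hat a>0$, and $|z|+|w|\le\chi\hat a$. Then $u^2=(1+O(\chi))l$. If $u>0$, and a prime denotes $u^{-1}d/dt$, then*

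$$kl=C\rho^2+D\delta^2+O(\chi l),\qquad \delta(B\delta+C\hat\gamma)\le K\chi\hat a^2, \tag{16}$$

*as well as $\delta'=\hat\gamma+O(\chi\hat a)$ and $\hat\gamma'=O(\hat a)$. If also $\beta=-\hat\gamma/\delta$ lies in a fixed bounded interval, then*

$$\beta\ge\frac BC-O(\chi),\qquad \beta'=\frac{\rho^2\phi_0(\beta)+\delta^2\phi_1(\beta)}{C\rho^2+D\delta^2}+O(\chi). \tag{17}$$

*Proof.* The first assertion follows from (4), and the estimates of $\delta'$ and $\hat\gamma'$ follow from (1) and (15). By (11),

$$uq=-(B\delta+C\hat\gamma)+O(\chi\hat a). \tag{18}$$

Squaring gives the equality in (16). Multiplying by $\delta$ and using $q\delta\ge-|w\gamma|$ gives the inequality in (16), and hence the inequality in (17).

Differentiating $k\hat\gamma=-f$ gives

$$\begin{aligned}k\dot{\hat\gamma}&=-Bu\sin\gamma+q\rho^2+(A\delta+B\gamma)(P-2q\hat\gamma)\\&=Au\delta+q\big[\rho^2-\hat\gamma(A\delta+B\hat\gamma)\big]+O(\chi\hat a\sqrt l).\end{aligned}$$

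Multiply by $l/u$ and use (18) to obtain

$$kl\,\hat\gamma'=A\delta l-(B\delta+C\hat\gamma)\big[\rho^2-\hat\gamma(A\delta+B\hat\gamma)\big]+O(\chi\hat al).$$

Now $\beta'=-\hat\gamma'/\delta+\beta^2+O(\chi)$ and $l=\rho^2+N(\beta)\delta^2+O(\chi l)$. Substitution, with the identity $(B-C\beta)(A-B\beta)+D\beta=BN(\beta)$, gives (17). ∎

Both $\phi_0$ and $\phi_1$ are negative at $B/C$. On $[B/C,\infty)$ they have the signs of $\beta-\lambda_0$ and $\beta-\lambda_1$, respectively, where

$$\lambda_0=\frac12+\sqrt{\frac14+\frac{A-B}C},\qquad \lambda_1=\begin{cases}A/B,&B>0,\\+\infty,&B\le0.\end{cases} \tag{19}$$

## IV. Continuity of the Optimal Feedback

### A. Positive cross weight

The next proof starts from Arrow's convexity argument [15]. By Lemma 4, the required convexity holds only up to an error of order $\sqrt l$. We absorb this error using the damping supplied by forward motion.

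**Theorem 2 (Continuous optimal feedback).** *If $B>0$, there is $\epsilon>0$ such that the optimal input from every state of $\mathcal N_\epsilon$ is unique and $V\in C^1(\mathcal N_\epsilon)$. The optimal feedback is the continuous law*

$$v=-\rho\,L_{g_1}V,\qquad \omega=-r^{-1}L_{g_2}V. \tag{20}$$

*If the two inputs are multiplied by arbitrary constants $b_1,b_2>0$, this law still gives $\dot V\le-\min\{b_1,b_2\}\,l$ in $\mathcal N_\epsilon$.*

*Proof.* **Step 1: Forward motion.** By Lemma 4, $k\ge c$ and

$$n^2+u^2-\mu^2\le K\sqrt l. \tag{21}$$

Let $e=|z|+|w|+l$. Integrating the differential inequalities for $|Z_\pm|$ given by (15) shows that $\int_0^\infty e\le K$. Since $B>0$ and $q\delta\ge-|w\gamma|$,

$$-q\gamma=-qz+\frac{Bq\delta+q^2P}k\ge-Ke .$$

By (11), $u\ge-Ke$. By (4), $|u|\ge\sqrt l-K|w|$. Consequently,

$$u-q\gamma\ge\sqrt l-Ke. \tag{22}$$

**Step 2: Comparison of two optimal extremals.** Take two optimal extremals from the same state, and mark the second with tildes. Put

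$$d=\tilde\delta-\delta,\qquad \xi=\tilde\gamma-\gamma,\qquad \zeta=d+B\xi/A,\qquad L=\sqrt l+\sqrt{\tilde l},$$

and $\alpha=\tilde u-\varphi(\tilde\gamma)$, $\tilde\alpha=u-\tilde\varphi(\gamma)$.

By the adjoint equations, the integral over $[0,T]$ of

$$\mathcal H(\tilde X,\tilde u,\tilde\omega,p)-\mathcal H(X,u,\omega,p)-\mathcal H_X\cdot(\tilde X-X) \tag{23}$$

equals the difference of the two costs on $[0,T]$, plus $p(T)\cdot(\tilde X-X)(T)$. Both terms tend to zero. For the second, note that $P=O(1/T)$ and $\ln(\tilde\rho/\rho)=O(\sqrt T)$.

The function $\rho^2$ is convex in $\ln\rho$, and $(\varphi^2/2)''\le P^2+(q+w)^2=n^2+u^2$ at every argument. By (3), expression (23) is at least

$$\tfrac12\big[A\zeta^2+\alpha^2-(n^2+u^2-\mu^2)\xi^2\big].$$

Use (21), exchange the two extremals, and add. The integrable function $\Sigma=\zeta^2+\alpha^2+\tilde\alpha^2$ then satisfies

$$\int_0^\infty\Sigma\le K\int_0^\infty L\xi^2. \tag{24}$$

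**Step 3: Absorbing the error.** Since $\varphi(\tilde\gamma)=u\cos\xi-n\sin\xi$, and likewise with the extremals exchanged,

$$\tilde u-u=\alpha-q\xi+O(L|\xi|)=-\tilde\alpha-\tilde q\xi+O(L|\xi|).$$

Substitute these two expressions, respectively, in the last two terms of

$$\dot d=\tfrac12(u+\tilde u)(\sin\tilde\gamma-\sin\gamma)+\tfrac12(\tilde u-u)\sin\gamma+\tfrac12(\tilde u-u)\sin\tilde\gamma .$$

This gives $\dot d=h\xi+O(L\sqrt\Sigma)$, where

$$h=\tfrac12(u-q\gamma)+\tfrac12(\tilde u-\tilde q\tilde\gamma)+O(L^2).$$

We have $|h|\le KL$ and, by (22), $h\ge L/2-K(e+\tilde e)$. Since $\xi=(A/B)(\zeta-d)$ with $B>0$, Young's inequality gives

$$\frac{d}{dt}(d^2)\le\big[-cL+K(e+\tilde e)\big]d^2+KL\Sigma .$$

Here $d(0)=0$ and $\int(e+\tilde e)\le K$. An integrating factor therefore gives $\int Ld^2\le K\int L\Sigma$. Returning to (24),

$$\int\Sigma\le K\int L\Sigma\le K\sqrt\epsilon\int\Sigma .$$

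For small $\epsilon$ this forces $\Sigma=0$. Then $d=\xi=0$, and the inputs coincide. Lemma 3 gives $V\in C^1$ and (20). The last assertion follows from (4). ∎

### B. Nonpositive cross weight

**Theorem 3 (Ties near the target).** *If $B\le0$, no $\mathcal N_\epsilon$ carries a continuous optimal feedback. Every $\mathcal N_\epsilon$ contains a state with two optimal inputs whose initial values differ, and $V$ is not differentiable at that state.*

*Proof.* The second assertion follows from the first by Lemma 3 and (8). Suppose, then, that a continuous optimal feedback exists on $\mathcal N_{\epsilon_0}$. After shrinking $\epsilon_0$, Lemmas 1–3 apply, and $q^2\le C+\frac12$ on optimal extremals in this set. In particular, $P=\rho\,\partial V/\partial\rho$.

**Case $B=0$.** We show that a backward continuation violates the bound on $q$.

Fix a small $\epsilon>0$ and consider the initial states $(\rho_0,\epsilon,0)$. Since $P>0$ and $\int P\,d\ln\rho_0$ converges at $\rho_0=0$, there is a sequence $\rho_0\to0$ along which $P\to0$ and $(q,w)$ converges. The limit defines a solution of (1), (7) with $\rho=P=0$ and $u^2+r\omega^2=l$. Since $\sqrt C\epsilon\le V\le K\epsilon$, (12) gives $q(0)\ge\sqrt C-K\epsilon$.

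Follow this solution in the backward time $\tau=-t$. With $m=q+w$ and $\kappa=q^2-C$,

$$\frac{d\kappa}{d\tau}=2Aq\delta,\qquad \frac{d\delta}{d\tau}=m\sin^2\gamma,\qquad A\delta^2=m^2\sin^2\gamma-C\gamma^2+\frac{w^2}r .$$

While $|\Xi|$ is small and $\kappa\le1$, both $\delta$ and $\kappa$ increase, with $d\kappa/d\tau\ge c\epsilon$. The last identity and Young's inequality give

$$A\delta^2\ge(\kappa-K_2\gamma^2)\gamma^2 \tag{25}$$

for a constant $K_2$.

Fix a large $M$. After a time depending on $M$ but not on $\epsilon$, we have $\kappa=\kappa_1\in[M\epsilon,1)$. At that time $\gamma=O(\epsilon)$ and $\delta\le2\epsilon$, because $|d\Xi/d\tau|\le K|\Xi|$ and $d\delta/d\tau=O(\gamma^2)$.

Continue as long as $\kappa\le1$, $K_2\gamma^2\le\kappa/10$, and $|\Xi|$ is small enough that $m\le1.1q$. By (25),

$$\gamma^2\le\frac{A\delta^2}{0.9\kappa},\qquad \frac{d\ln\delta}{d\ln\kappa}=\frac{\kappa m\sin^2\gamma}{2Aq\delta^2}<\frac23 .$$

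Hence $\delta\le2\epsilon(\kappa/\kappa_1)^{2/3}$. It follows that

$$\delta/\kappa\le2/M,\qquad \gamma^2/\kappa\le K/M^2,\qquad \delta+\gamma^2\le K\epsilon^{1/3}.$$

For large $M$ and small $\epsilon$, the last two continuation conditions never become active. Thus $\kappa$ reaches $1$ in finite time, while $\delta+\gamma^2\le K\epsilon^{1/3}$.

By continuous dependence, an optimal extremal with small $\rho_0>0$ can be continued backward within $\mathcal N_{\epsilon_0}$ until $q^2>C+\frac12$. By Lemma 1 it is still optimal, which is a contradiction.

**Case $B<0$.** We show that the optimal steering rate changes sign on a segment of states $(\epsilon\varrho,\epsilon,0)$, but cannot vanish there.

**Step 1: A planar comparison problem.** Let $U(\rho,\delta)$ be the infimum of

$$\int\sqrt{d\rho^2+Q(-\delta\,d\rho/\rho,\ d\delta)}$$

over curves in $\{\rho>0\}$ from $(\rho,\delta)$ to the origin. It is continuous and homogeneous of degree one. Write $U(\varrho)=U(\varrho,1)$. Then

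$$\varrho\le U(\varrho)\le\min\Big\{\varrho+\sqrt C,\ \sqrt{\varrho^2+N(1)}\Big\},\qquad \limsup_{\varrho\to0}U(\varrho)\le\mu. \tag{26}$$

The first upper bound comes from removing $\delta$ at fixed $\rho$ and then removing $\rho$. The second comes from the ray to the origin. For the last bound, follow $\delta=(\rho/\varrho)^{A/B}$ until $\rho=\sqrt\varrho$. By (3), this costs at most $\mu+\sqrt\varrho$, and the remaining cost tends to zero.

We claim that, as $\epsilon\to0$, locally uniformly in $\varrho>0$,

$$V(\epsilon\varrho,\epsilon,0)\le\epsilon U(\varrho)+o(\epsilon),\qquad P+q\epsilon\le\epsilon U(\varrho)+o(\epsilon). \tag{27}$$

Along any trajectory of (1) with small $\gamma$, the planar length element is $(1+O(\gamma^2))|u|\sqrt l\,dt$. Choose a nearly minimizing planar curve ending near the origin. We may take it polygonal in $(\ln\rho,\delta)$, with no side of constant $\rho$.

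After scaling by $\epsilon$, the unicycle follows each side, forward or backward, with constant $\gamma=O(\epsilon)$ and $\omega=O(\epsilon|u|)$. Turning at each vertex costs $O(\epsilon^2)$, and (5) bounds the remaining cost. This proves the first inequality. It is locally uniform, since straight driving shows that $V(\epsilon\varrho,\epsilon,0)/\epsilon$ is locally Lipschitz in $\varrho$, uniformly in $\epsilon$.

On an optimal trajectory $\gamma^2\le K\epsilon$, so $\int|u|\sqrt l\ge\epsilon U-O(\epsilon^2)$. Since $r\omega^2\le2(l-|u|\sqrt l)$, we get $\int r\omega^2=o(\epsilon)$. The second inequality now follows from (12).

**Step 2: The sign of the steering.** Take a sequence $\epsilon\to0$ along which the initial values $(\varrho,P/\epsilon,q,w/\epsilon)$ converge to $(\bar\varrho,\bar P,\bar q,\bar w)$, with $0<\bar\varrho<\infty$. By (4), (12), and (27),

$$\bar P,\bar q\ge0,\qquad \bar P+\bar q\le U(\bar\varrho),\qquad \bar w^2/r=\bar\varrho^2+A-\bar P^2. \tag{28}$$

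Put $\bar f=B+\bar q\bar P$. Assuming $\bar q<\sqrt C$, we prove two facts.

- **(a)** $\operatorname{sgn}\bar w=\operatorname{sgn}\bar f$.
- **(b)** If $C\bar P+B\bar q>0$, then $\bar f>0$.

Fix a small $\eta<C-\bar q^2$, and let $T=\epsilon^{-1/4}$. At all times $\rho,\delta,P,l=O(\epsilon)$ and $|\dot l|\le Kl$.

Suppose $k(t)\ge\eta$ and $l(t)\le\epsilon^{3/2}$. Then $k\ge\eta/2$ on $[t,t+T]$, because $\dot q=O(\sqrt\epsilon)$. Integrating (15) backward gives

$$|Z_+(t)|\le Ke^{-cT}+K\int_0^Te^{-c\tau}\min\{\epsilon,\epsilon^{3/2}e^{K\tau}\}\,d\tau=o(\epsilon).$$

While both conditions hold from time zero, (15) also gives $|Z_-|\le K\epsilon e^{-ct}+K\epsilon^{3/2}$. Since $\hat\gamma=O(\epsilon)$, we obtain $l=O(\epsilon^2)$, so the condition on $l$ never becomes active. Hence, as long as $k\ge\eta$,

$$l=O(\epsilon^2),\qquad Z_+=o(\epsilon),\qquad |z|+|w|\le K\epsilon e^{-ct}+o(\epsilon). \tag{29}$$

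At $t=0$ we have $Z_+=\sqrt{r/k}\,f-w$, which proves (a).

For (b), suppose $\bar f\le0$. On $[0,T]$, the variables $\rho/\epsilon$, $\delta/\epsilon$, $P/\epsilon$, and $q$ change by $o(1)$. At time $T$, therefore, $\delta\sim\epsilon$, the slope $\beta=f/(k\delta)$ is bounded and at most $o(1)$, and

$$u=\frac{CP+Bq\delta}k+o(\epsilon)>0 .$$

Continue while $k\ge\eta$, $\delta\ge\epsilon/2$, and $\beta\le\frac12$. By (29), Lemma 5 applies with $\chi=o(1)$, and $u$ stays positive. By continuity, $\beta\ge B/C-o(1)$.

Both $\phi_0$ and $\phi_1$ are negative on $[B/C,\frac12]$, so $\beta'\le-c$. Thus $\beta\le o(1)$ and $\delta'\ge-o(1)\delta$. Moreover, (16) gives $k\ge2\eta$, provided $\eta$ was chosen small in terms of the weights.

The continuation conditions therefore persist over any bounded interval of $s=\int u\,dt$. Since $\rho\to0$, the variable $s$ exhausts such an interval. But $\beta'\le-c$ then contradicts $\beta\ge B/C-o(1)$. This proves (b).

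**Step 3: The contradiction.** Fix a large $R$. At $\varrho=R$, (10) and (26)–(28) give $\bar P\ge R^2/U(R)$ and $\bar q\le N(1)/R$. By (a) and (b), $w>0$ there for all small $\epsilon$.

Next, the integral of $P\,d\ln\varrho$ over $[R^{-2},R^{-1}]$ is at most $K\epsilon$. At some point of this interval, therefore, $P\le K\epsilon/\ln R$. For large $R$, (26) and (28) give $\bar q<\sqrt C$ and $\bar f<0$ along these points. By (a), $w<0$ there for all small $\epsilon$.

By continuity, $w=0$ at some $\varrho\in[R^{-2},R]$. Pass to a limit along such points. Then $\bar P=\sqrt{\bar\varrho^2+A}>\bar\varrho$, so (26) and (28) give $\bar q<\sqrt C$. By (a), $\bar f=0$. Hence

$$C\bar P+B\bar q=(C-\bar q^2)\bar P>0,$$

which contradicts (b). ∎

### C. The whole state space

The last result of this section applies the reflection argument for Maxwell points, as in [11], to a limit problem far from the target.

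**Theorem 4 (No global continuous optimal feedback).** *For no choice of weights does $\mathcal S_0$ carry a continuous optimal feedback.*

*Proof.* Let $W(\rho,\gamma)$ be the infimum of the length $\int\rho\sqrt{u^2+r\omega^2}\,dt$ over paths on which $\rho\to0$. It is continuous. The continuous functions $V_R(\rho,\delta,\gamma)=V(R\rho,\delta,\gamma)/R$ correspond to replacing the factor $\rho$ by $\sqrt{\rho^2+Q/R^2}$. They decrease with $R$ and are at least $W$.

They also converge to $W$. Indeed, follow a nearly minimizing path for $W$ until $\rho\le\eta$, turn to $\sin\gamma=0$, drive straight to $\rho=1/R$, and finish at cost $O(1/R)$. The excess cost is at most $K\eta+o(1)$. By Dini's theorem, the convergence is locally uniform.

Suppose a continuous optimal feedback exists on $\mathcal S_0$. By Lemma 1, an optimal trajectory passes through $(R,0,\pi/2)$ and extends backward indefinitely. Parametrize it by $\tau\in[-1,1]$ with $u^2+r\omega^2=1$, placing this state at $\tau=0$, and divide $\rho$ by $R$.

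As $R\to\infty$, a subsequence converges uniformly to a path with $u^2+r\omega^2\le1$ along which $W$ drops by at least $\int_{-1}^1\rho\,d\tau$. The drop of $W$ cannot exceed the length of a path. The limit is therefore a shortest path, with $u^2+r\omega^2=1$.

The reflection

$$(\delta,\gamma,u,\omega)\mapsto(-\delta,\pi-\gamma,-u,-\omega)$$

preserves (1), the length, and $W$. It fixes the state at $\tau=0$. Reflecting the second half of the path thus gives another shortest path. Both are smooth, since the submersion argument of Section III-A makes them normal extremals. Yet their nonzero inputs at $\tau=0$ agree from the left and are opposite from the right. This is impossible. ∎

## V. The Terminal Approach

Define

$$\lambda=\begin{cases}\dfrac12+\sqrt{\dfrac14+\dfrac{A-B}C},&B\le A,\\[2mm] A/B,&B\ge A.\end{cases} \tag{30}$$

This exponent does not depend on the steering weight $r$.

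**Theorem 5 (Terminal law).** *Along every optimal trajectory, $v$ has finitely many zeros and is eventually positive. As $t\to\infty$, one of the following holds.*

1. *The limits*
$$\frac\gamma\delta\to-\lambda,\qquad \frac{\ln|\delta|}{\ln\rho}\to\lambda,\qquad \frac{tv}\rho\to\max\{1,1/\lambda\}$$
*hold. In particular, $|y|=|x|^{1+\lambda+o(1)}$. If $B<A$, then also $t\rho\to1$.*
2. *The angles $\delta,\gamma$ decay exponentially, and $t\rho\to1$.*

*The initial states with an optimal trajectory of the second kind form a set of measure zero.*

*Proof.* **Step 1: A dichotomy.** By Lemma 4, $k\ge\eta>0$ for large $t$, so (15) holds with errors $o(a)$. If $a$ vanishes at some time, it vanishes identically. Otherwise we use the cone argument of Filippas and Kohn [16].

Fix $\chi>0$. At late times, the cone $|Z_+|\ge\chi(\hat a+|Z_-|)$ is forward invariant, and $|Z_+|$ grows exponentially in it. It is therefore never entered, and $Z_+=o(\hat a+|Z_-|)$.

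The cone $|Z_-|\le\chi\hat a$ is also forward invariant at late times. Outside it, $a$ is comparable to $|Z_-|$, which decays exponentially. Hence either $|z|+|w|=o(\hat a)$, or $a$ decays exponentially.

**Step 2: The slow alternative.** Suppose $|z|+|w|=o(\hat a)$. By Lemma 5, $u^2\sim l$. Thus $u$ eventually has a fixed sign, which is positive because $\rho\to0$. Also $s=\int u\,dt\sim-\ln\rho$.

We first show that $\beta$ is bounded. Near zero, the ratio $\vartheta=\delta/\hat\gamma$ satisfies $\vartheta'=1+O(|\vartheta|)+o(1)$. Fix a small $\vartheta_0>0$. If $|\vartheta|\le\vartheta_0$ at a late time, then $\vartheta$ subsequently reaches $\vartheta_0$. There $\delta(B\delta+C\hat\gamma)\ge c\hat a^2$, contrary to (16). Hence $\beta$ is bounded, and (17) holds with errors $o(1)$.

Up to these errors, $\beta'$ is a convex combination of $\phi_0/C$ and $\phi_1/D$. If $\beta$ lay below both roots (19) by a fixed margin at a late time, it would decrease past $B/C$. If it lay above both, it would leave every bounded interval. Hence all limit points of $\beta$ lie between $\lambda_0$ and $\lambda_1$. Moreover,

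$$(\ln|\delta/\rho|)'=1-\beta+o(1).$$

There are three cases.

- If $B=A$, both roots equal one, so $\beta\to1$.
- If $B<A$, both roots exceed one, so $\delta/\rho\to0$. Then $\beta'=\phi_0(\beta)/C+o(1)$, and the same argument gives $\beta\to\lambda_0$.
- If $B>A$, both roots are below one, so $\rho/\delta\to0$. Then $\beta'=\phi_1(\beta)/D+o(1)$, and $\beta\to\lambda_1$.

In each case $\beta\to\lambda$, which gives the first two limits.

The function $\hat l=\rho^2+N(\lambda)\delta^2$ satisfies $\hat l\sim u^2$ and $(\ln\hat l)'\to-2\min\{1,\lambda\}$. Hence $\frac d{dt}\hat l^{-1/2}\to\min\{1,\lambda\}$, which gives the third limit. If $B<A$, then $u\sim\rho$, so $t\rho\to1$.

**Step 3: The exponential alternative.** Suppose $a=O(e^{-ct})$. Finite cost gives $\rho\ge ce^{-K\sqrt t}$. By (10), $q$ also decays exponentially. By (4) and (11), both $u-\rho$ and $P-\rho$ are exponentially small.

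Thus $u>0$ eventually, and $\frac d{dt}(1/\rho)=1+O(e^{-ct})$. After a time shift, the extremal $Y=(\rho,\delta,\gamma,P,q,w)$ converges exponentially to the straight-line extremal

$$Y_*(t)=(1/t,0,0,1/t,0,0).$$

The Jacobian $M$ of (1), (7) at $Y=0$ has the simple eigenvalues $\pm\sqrt{C/r}$ and four zero eigenvalues. For a large integer $j$, the function $S=e^{t/j}(Y-Y_*)$ tends to zero and solves

$$\dot S=(M+I/j)S+\mathcal R(t,S).$$

The matrix $M+I/j$ is hyperbolic, with one stable eigenvalue. We have $\mathcal R(t,0)=0$, and the Lipschitz constant of $\mathcal R(t,\cdot)$ on the unit ball tends to zero.

By the Lyapunov–Perron integral equation [17, Ch. 13], for large $T$ the solutions that remain in this ball on $[T,\infty)$ are Lipschitz functions of their one stable coordinate at time $T$. Let $j$ and $T$ range over the integers, and restore the time shift. The exceptional extremals then lie in countably many locally Lipschitz images of subsets of $\mathbb R^2$. Their projections to $\mathcal S_0$ have measure zero.

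In both alternatives, $v$ is analytic on $[0,\infty)$ and eventually positive. It therefore has finitely many zeros. ∎

**Example 1 (Penalizing the physical angles).** Let $Q=c_1\delta^2+c_2\gamma^2+c_3\theta^2$, where the weights are nonnegative and at least two are positive. Since $\theta=\delta-\gamma$, we have $B=-c_3\le0$. No tuning of these weights gives a continuous optimal feedback near the target. For $Q=\delta^2+\gamma^2$, the exponent is $\lambda=(1+\sqrt5)/2$. From almost every state, the optimal path then ends along

$$|y|=|x|^{(3+\sqrt5)/2+o(1)} .$$

**Example 2 (Penalizing the backstepping error).** The backstepping variables of [4] linearize to $\gamma+k_2\delta$, with $k_2>0$. The cost $Q=\delta^2+(\gamma+k_2\delta)^2$ has $B=k_2$, so its optimal feedback is continuous near the target. For $k_2=1$, the exponent is again the golden ratio. Two costs can thus share the same terminal exponent while only one admits a continuous optimal feedback near the target.

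## VI. Conclusion

For the quadratic cost (2), the polar unicycle has a continuous optimal feedback near the target exactly when the two angles are weighted with a positive cross term. In that case the feedback is an $L_gV$ law with gain margin $(0,\infty)$. Continuity never extends to the whole state space. For all weights, the optimal motion ends with a forward approach, whose shape is given by (30) from almost every initial state. The analysis does not provide a closed form for the feedback or the size of the neighborhood on which it is continuous.

## References

[1] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[2] M. Aicardi, G. Casalino, A. Bicchi, and A. Balestrino, "Closed loop steering of unicycle like vehicles via Lyapunov techniques," *IEEE Robot. Autom. Mag.*, vol. 2, 1995.

[3] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Nonholonomic robot parking by feedback—Part I: Modular strict CLF designs," arXiv:2511.15119.

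[4] K. H. Kim, V. Todorovski, and M. Krstić, "Nonholonomic robot parking by feedback—Part II: Nonmodular, inverse optimal, adaptive, prescribed/fixed-time or safe designs," arXiv:2511.15219.

[5] K. H. Kim, V. Todorovski, M. Diagne, and M. Krstić, "Global exponential and inverse optimal stabilization of a 3D nonholonomic vehicle in spherical coordinates," arXiv:2609.24192.

[6] M. Krstić and L. Bhan, "Families of control-cost-parametrized inverse-optimal universal stabilizers," arXiv:2606.09047.

[7] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, 1969.

[8] M. A. Müller and K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica*, vol. 82, 2017.

[9] M. Rosenfelder, H. Ebel, J. Krauspenhaar, and P. Eberhard, "Model predictive control of non-holonomic vehicles: Beyond differential-drive," arXiv:2205.11400.

[10] A. Bacciotti and F. Ceragioli, "Nonsmooth optimal regulation and discontinuous stabilization," *Abstr. Appl. Anal.*, 2003.

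[11] I. Moiseev and Yu. L. Sachkov, "Maxwell strata in sub-Riemannian problem on the group of motions of a plane," *ESAIM Control Optim. Calc. Var.*, vol. 16, 2010.

[12] L. Rifford and E. Trélat, "On the stabilization problem for nonholonomic distributions," *J. Eur. Math. Soc.*, vol. 11, 2009.

[13] Y. Chitour, F. Jean, and P. Mason, "Optimal control models of the goal-oriented human locomotion," arXiv:1006.3925.

[14] A. Agrachev, D. Barilari, and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*. Cambridge Univ. Press, 2020.

[15] A. Seierstad and K. Sydsæter, "Sufficient conditions in optimal control theory," *Int. Econ. Rev.*, vol. 18, 1977.

[16] S. Filippas and R. V. Kohn, "Refined asymptotics for the blowup of $u_t-\Delta u=u^p$," *Comm. Pure Appl. Math.*, vol. 45, 1992.

[17] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.
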